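\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\renewcommand\P{\mathbb{P}}
\newcommand\cO{\mathcal{O}}
\newcommand\cA{\mathcal{A}}
\newcommand\cG{\mathcal{G}}
\newcommand\gf{\mathbf{f}}
\newcommand\gen{\mathbf{g}}
\newcommand\oV{\overline{V}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gal}{Gal}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Ambiguity under real algebraic constraints]{All or nothing: ambiguity in phase retrieval under real algebraic constraints of small degree}
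\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which ambiguities of phase retrieval survive when the signal is known to lie in a given irreducible real algebraic set $W$ of small degree. The signals may come from any finite-dimensional space of analytic functions on a connected manifold, and $W$ need not be in general position. We assume either that $W$ is a real affine subspace, or that $\dim W\geq 19$ and a degree bound holds: $\deg W\leq \dim W-2$ if $W$ is phase invariant or totally real, and $2\deg W\leq \dim W-3$ otherwise.

We prove that either a generic signal of $W$ is determined by its modulus up to trivial ambiguities, or the problem lives on a curve of genus at most one. In the second case the Zariski closure of $W$ modulo phase retains all zero flips of a generic signal, all symmetric flips, or all symmetric flips of even size. The bound $\dim W-2$ is sharp. As an application we show that a real linear space whose complex span has dimension at least four admits generic phase retrieval exactly when the intensity supplies more linearly independent equations than there are unknowns, and we list the spaces that fail. The main tool is a uniform position theorem for nonlinear families of hyperplane sections of a curve.
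\end{abstract}

\maketitle

\section{Introduction}

Write $\hat x(\omega)=\sum_{n=0}^N x[n]\omega^n$, $\omega\in S^1$, for the Fourier transform of a signal $x\in\C^{N+1}$. In one-dimensional phase retrieval we are given the intensity $|\hat x|^2$ and must find $x$. Since $|\omega-\alpha|=|1-\overline\alpha\omega|$ on the circle, any root $\alpha$ of $\hat x$ can be \emph{flipped} to $1/\overline\alpha$ without changing the intensity. The intensity of a generic signal is therefore shared by $2^N$ signals modulo global phase \cite{BS,BP15}. Only two of them, $x$ and its conjugate reflection, are trivial ambiguities.

To remove the others one uses prior knowledge, which confines the signal to a set $W$. Natural constraints, such as reality, known moduli and known phases, lead to real rather than complex algebraic sets. Their effects can be very different.

\begin{Example}\label{ex.intro}
Prescribing $|x[N]|$ removes every non-trivial ambiguity of a generic signal. Requiring $x[0]$ and $x[N]$ to be real removes none \cite{BP18}. Requiring all of $x$ to be real leaves the flips of those sets of roots that are stable under complex conjugation.

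Now require $x$ to be real and its odd-indexed entries to sum to zero. The signal $(-30,-1,6,1)$ satisfies this constraint, and its Fourier roots are $2,-3,-5$. Flipping two of the roots gives
\[
(5,6,-29,-6),\qquad (3,10,-27,-10),\qquad (-2,-15,-22,15),
\]
which all satisfy it as well. Flipping one root or three violates it. Exactly half of the flips survive.
\end{Example}

Previous uniqueness results are of three kinds. Some treat a particular constraint, such as known moduli or phases of entries \cite{BP15,BP18} or a non-uniform support \cite{JOH}. Others allow an arbitrary semi-algebraic set of small dimension, but first move it by a generic linear map \cite{BDES}. Finally, Edidin \cite{Ed} studied an arbitrary real subvariety $W$ by means of the \emph{root covering}, which orders the roots of $\hat x$, and the \emph{incidence variety} of pairs of signals with equal intensity. His criterion asks for a signal in $W$ all of whose non-trivial ambiguities lie outside $W$. It does not say which $W$ pass this test, or what the ambiguities are when it fails.

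We answer both questions for constraints of small degree, and show that Example \ref{ex.intro} already displays every pattern that can occur. The argument is not special to the Fourier transform, so we let $W$ be an irreducible real algebraic set in any finite-dimensional space of analytic functions on a connected manifold. We call $W$ \emph{tame} if one of the following holds.
\begin{enumerate}
\item[(T1)] $W$ is a real affine subspace.
\item[(T2)] $\dim W\geq 19$, $\deg W\leq\dim W-2$, and $W$ is phase invariant or totally real.
\item[(T3)] $\dim W\geq 19$ and $2\deg W\leq \dim W-3$.
\end{enumerate}

Our main result (Theorem \ref{thm.main}) gives two possibilities for a tame $W$. Either a generic $f\in W$ is determined by $|f|$ up to trivial ambiguities, or the signals are sections of a line bundle on a rational or elliptic curve. In the second case the ambiguities, taken in the Zariski closure of $W$ modulo phase, follow one of three patterns: all flips, all flips that respect a second real structure, or all such flips of even size. The same conclusion holds if the modulus is supplemented by phase-invariant polynomial measurements of arbitrary degree.

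For the classical problem this has the following consequence (Theorem \ref{thm.fourier}). Suppose that $W\subset\C^{N+1}$ is phase invariant, satisfies (T2), has dimension at least $N+3$, and has no common Fourier root. Then either $W$ enforces generic uniqueness, or it excludes no ambiguity of any of its signals. It is thus enough to find one signal of $W$ with \emph{one} ambiguity outside $W$. This applies to every irreducible phase-invariant real hypersurface of degree less than $2N$ when $N\geq 9$, and it is false in degree $2N$ (Example \ref{ex.sharp}).

We also classify linear constraints (Theorem \ref{thm.linear}). A real linear space whose complex span has dimension at least four admits generic phase retrieval if and only if the intensity gives more linearly independent equations than there are unknowns, and we list the spaces that fail. The corresponding count is known to be sufficient for generic complex frames \cite{HRWX} and necessary for all complex frames \cite{Xu}. Our list resembles the one found by Bachoc, Couvreur and Z\'emor \cite{BCZ} for subspaces of a function field with small square, although we do not use their theorem.

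The proofs rest on the monodromy of the root covering over $W$. For affine $W$ it is computed by Harris's uniform position principle \cite[Ch.~III, \S1]{ACGH}. For nonlinear $W$ we prove (Theorem \ref{thm.uniform}) that the monodromy still contains the alternating group on \emph{every} irreducible nondegenerate family of hyperplane sections whose degree is less than its dimension, provided the dimension is at least eight. Bertini theorems for monodromy, such as \cite[Theorem 1.9]{PS}, instead bound a locus of exceptional hyperplanes. The idea of proving multiple transitivity and then appealing to the classification of finite simple groups comes from work on hyperplane sections in positive characteristic \cite{Ra,Ka}. The classification is not needed in case (T1).

\subsection{Notation}
Let $\Omega$ be a connected real analytic manifold. The complex-valued real analytic functions on $\Omega$ form an integral domain $\cO$. A \emph{prior} is an irreducible real algebraic subset $W\neq\{0\}$ of a finite-dimensional subspace of $\cO$. We regard $\C^{N+1}$ as such a subspace through $x\mapsto\hat x$. A property holds for \emph{generic} $f\in W$ if it holds outside a proper real algebraic subset.

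The complex span of $W$ is denoted by $V$, and $\oV$ is the space of conjugate functions. Here $\dim W$ is a real dimension and $\dim V$ is a complex dimension. The Zariski closure $W_\C$ of $\{(f,\overline f):f\in W\}$ in $V\oplus\oV$ is an irreducible complex variety of dimension $\dim W$, and $\deg W$ means its degree. We say that $W$ is \emph{phase invariant} if $S^1W=W$, and \emph{totally real} if its real span $T$ satisfies $T\cap iT=0$. Every prior in $\R^{N+1}$ is totally real.

There may be an element $u$ of the fraction field of $\cO$ with $u\oV=V$. Any multiplier of $V$ into itself is algebraic over $\C$ and hence constant. So $u$ is unique up to a constant, and we can normalize it so that $|u|=1$. The \emph{trivial ambiguities} of $f$ are the functions $cf$ and, if $u$ exists, $cu\overline f$, where $c\in S^1$. If $W\subset\C^{N+1}$ has no common Fourier root in $\P^1$, then $u\overline f$ can only be the usual conjugate reflection, up to phase. We say that $W$ \emph{admits generic phase retrieval} if, for generic $f\in W$, every $f'\in W$ with $|f'|=|f|$ is a trivial ambiguity of $f$.

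To work modulo phase, let $X$ be the Zariski closure of $\{f\otimes\overline f:f\in W\}$ in $V\otimes\oV$, and put
\[
W^\sharp=\{f\in V: f\otimes\overline f\in X\}.
\]
Phase-invariant polynomials on $V$ are polynomials in $f\otimes\overline f$, so $W^\sharp$ is the real Zariski closure of $S^1W$. It equals $S^1W$ in three cases. This is clear if $W$ is phase invariant. If $W$ is linear, then $W=\{f\in V:\lambda_1(f),\dots,\lambda_c(f)\in\R\}$ for some $\C$-independent linear forms $\lambda_j$, and $S^1W$ is defined by $\lambda_j\overline{\lambda_l}\in\R$. If $W$ is totally real, apply the linear case to its span and note that $W\cup -W$ is defined there by an even polynomial. In general $W^\sharp$ can be larger than $S^1W$.

Finally, let $K_1$ be the field generated over $\C$ by the ratios of elements of $V$. Let $K_2=\overline{K_1}$ and $K=K_1K_2$.

\section{Background on algebraic geometry}

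\subsection{Independent points}
Curves are smooth, projective, irreducible and defined over $\C$. If $\Gamma$ is a curve and $\K\supset\C$ is algebraically closed, a point $\alpha\in\Gamma(\K)$ has a field of definition $\C(\alpha)\subset\K$. Either $\alpha$ is constant or $\C(\alpha)\cong\C(\Gamma)$. Two morphisms defined over $\C$ that agree at a non-constant point are equal.

Points $\alpha_1,\dots,\alpha_k$, possibly on different curves, are \emph{independent} if $\C(\alpha_1,\dots,\alpha_k)$ has transcendence degree $k$. Independence has the exchange property, so a finite set of points has a rank and bases.

In characteristic zero an extension $E/F$ is regular exactly when $F$ is algebraically closed in $E$. Algebraically independent regular extensions are linearly disjoint. A regular extension stays regular under algebraic base change, and passing to it does not change Galois groups \cite[Ch.~VIII, \S4]{La}.

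\subsection{Degrees}
We use B\'ezout's inequality in the following form: the degrees of the irreducible components of any linear section of an irreducible variety sum to at most the degree of the variety \cite[Example 12.3.1]{Fu}.

Let $Y\subset\P(V_1)\times\P(V_2)$ be irreducible, with hyperplane classes $H_1,H_2$. The cone over $Y$ in $V_1\oplus V_2$ has degree $\sum_{i+j=\dim Y}H_1^iH_2^j$. This follows by passing from the bigraded to the total Hilbert series.

\subsection{Hyperplane sections of curves}\label{sec.sections}
A \emph{birational series} of degree $d$ on $\Gamma$ is a base point free space $V$ of sections of a line bundle of degree $d$, with $r=\dim V-1\geq 2$, that maps $\Gamma$ birationally onto its image. The space $\P(V)$ of lines in $V$ parametrizes its divisors. For a point $\alpha$, let $e_\alpha$ be evaluation at $\alpha$, a linear form on $V$ defined up to scale. We need three classical facts; see \cite[Ch.~III, \S1]{ACGH} and \cite[Ch.~1]{GKZ}.
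\begin{enumerate}
\item[(a)] (General position.) If $k\leq r-1$ and $\alpha_1,\dots,\alpha_k$ are general, then no other point $\alpha$ has $e_\alpha$ in the span of $e_{\alpha_1},\dots,e_{\alpha_k}$.
\item[(b)] (Uniform position.) The generic divisor of $V$ is reduced, and its Galois group over $\C(\P(V))$ is $\Sym(d)$.
\item[(c)] (Duality.) The dual variety of the image curve is an irreducible hypersurface. It is not a hyperplane, and it determines the curve. The local monodromy at its general point is a transposition. Outside this hypersurface and finitely many hyperplanes, all divisors are reduced.
\end{enumerate}

\subsection{Permutation groups}
The classification of finite simple groups implies that a $6$-transitive subgroup of $\Sym(d)$ contains $\Alt(d)$ \cite[\S7.3]{DM}.

Let $|A|=|B|\geq 7$, and let $G\subset\Sym(A)\times\Sym(B)$ be a group both of whose projections contain the alternating group. Then either $G\supset\Alt(A)\times\Alt(B)$, or there is a $G$-equivariant bijection $A\to B$. This follows from Goursat's lemma, because in these degrees every automorphism of an alternating or symmetric group is conjugation by a permutation.

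\section{The monodromy of the root covering}

\subsection{Uniform position in small degree}

\begin{Theorem}[Uniform position for nonlinear families]\label{thm.uniform}
Let $V$ be a birational series of degree $d$ on $\Gamma$. Let $Y$ be an irreducible projective variety of dimension $a\geq 8$, and let $\pi\colon Y\to\P(V)$ be generically finite onto an image that spans $\P(V)$. Put $H=\pi^*\cO(1)$, and assume that
\[
\delta:=H^a<a.
\]
Let $A$ be the divisor on $\Gamma$ over $\overline{\C(Y)}$ given by the generic point of $Y$. Then:
\begin{enumerate}
\item[(i)] $A$ is reduced, and any six of its points are independent;
\item[(ii)] for $\alpha\in A$, the field $\C(\alpha)$ is algebraically closed in $\C(Y)(\alpha)$;
\item[(iii)] the Galois group $G$ of $A$ over $\C(Y)$ contains $\Alt(d)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The inequality cannot be weakened. Multiplication of binary forms $\P^1\times\P^{a-1}\to\P^a$ has $\delta=a$, and its generic divisor has a rational point.
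\end{Remark}

\begin{proof}
We may assume that $Y$ is smooth. Let $\cA\subset Y\times\Gamma$ be the universal divisor, and let $\cA^k\subset Y\times\Gamma^k$ be its $k$-th fibre power over $Y$. It is finite and flat over $Y$. Its irreducible components therefore correspond to the $G$-orbits of $k$-tuples of points of $A$. A component dominates $\Gamma^k$ exactly when the tuples in its orbit are independent.

No point of $A$ is constant, because $\pi(Y)$ spans. The support of $A$ has rank $a$, because $\pi$ is generically finite.

\smallskip\noindent
\emph{Step 1: every even permutation of a basis is induced by $G$.}
The general fibre of $\cA^a\to\Gamma^a$ is a finite intersection of $a$ divisors in $|H|$, so it has at most $\delta$ points. Hence
\begin{equation}\label{eq.count}
\sum\,[\C(Y)(\alpha_1,\dots,\alpha_a):\C(\alpha_1,\dots,\alpha_a)]\leq\delta<a,
\end{equation}
where the sum runs over the $G$-orbits of ordered bases. There are thus fewer than $a$ such orbits. The simple group $\Alt(a)$ permutes them by reordering, and it must act trivially since $a!/2>(a-1)!$.

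\smallskip\noindent
\emph{Step 2: $G$ is transitive on independent $k$-tuples for $k\leq 6$.}
Fix a basis $J$, and let $(\alpha_1,\dots,\alpha_k)$ be independent. Suppose that $\alpha_1,\dots,\alpha_{i-1}\in J$ and $\alpha_i\notin J$. Extend $\{\alpha_1,\dots,\alpha_i\}$ to a basis using $a-i\geq 2$ elements of $J$. A $3$-cycle of this basis moves $\alpha_i$ into $J$ and fixes $\alpha_1,\dots,\alpha_{i-1}$. By Step 1 and induction on $i$, some element of $G$ moves the whole tuple into $J$. The claim follows because $\Alt(J)$ is $(a-2)$-transitive.

\smallskip\noindent
\emph{Step 3: $A$ is reduced.}
By Step 2 all points of $A$ have the same multiplicity $e$. So $\cA$ is $e$ times a divisor on $Y\times\Gamma$. Restricting to $Y\times\{p\}$ shows that $H$ is divisible by $e$ in the Picard group. Then $e^a\leq\delta<a$, so $e=1$.

\smallskip\noindent
\emph{Step 4: algebraic closedness.}
Let $\alpha_1,\dots,\alpha_a$ be a basis and put $E=\C(Y)(\alpha_1,\dots,\alpha_a)$. We claim that $\C(\alpha_1,\dots,\alpha_k)$ is algebraically closed in $E$ for $k\leq 6$.

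Otherwise take the least $k$ for which this fails, and put $F_0=\C(\alpha_1,\dots,\alpha_{k-1})$. For $k\leq j\leq a$, let $L_j$ be the algebraic closure of $F_0(\alpha_j)$ in $E$. By Step 1 these extensions are conjugate, so $[L_j:F_0(\alpha_j)]\geq 2$ for every $j$. By minimality of $k$, each $L_j$ is regular over $F_0$. The $L_j$ are algebraically independent over $F_0$, hence linearly disjoint. Therefore
\[
[E:\C(\alpha_1,\dots,\alpha_a)]\geq 2^{a-k+1}\geq 2^{a-5}\geq a,
\]
contradicting \eqref{eq.count}. The case $k=1$ of the claim gives (ii).

\smallskip\noindent
\emph{Step 5: any six points are independent.}
Let $\alpha_1,\dots,\alpha_k\in A$ be independent, with $k\leq 5$, and let $\K_0$ be the algebraic closure of $\C(\alpha_1,\dots,\alpha_k)$. For $j\leq k$, let $Y_j$ be the subscheme of $Y_{\K_0}$ defined by $e_{\alpha_1}=\dots=e_{\alpha_j}=0$. It is a geometric generic fibre of $\cA^j\to\Gamma^j$.

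By Step 3 and flatness, $\cA^j$ is reduced. By Step 2 exactly one of its components dominates $\Gamma^j$. By Step 4 the function field of this component is regular over $\C(\Gamma^j)$. Hence $Y_j$ is integral, of dimension $a-j$.

In particular $H^0(Y_{j-1},\cO_{Y_{j-1}})=\K_0$. So a linear form vanishing on $Y_j$ agrees on $Y_{j-1}$ with a constant multiple of $e_{\alpha_j}$. Descending from $j=k$ and using that $\pi(Y)$ spans, we see that the linear forms vanishing on $Y_k$ are spanned by $e_{\alpha_1},\dots,e_{\alpha_k}$.

Suppose that another point $\alpha\in A$ is defined over $\K_0$. The generic point of $Y$ gives a point of $Y_k$ of transcendence degree $a-k$ over $\K_0$, and $e_\alpha$ vanishes there. So $e_\alpha$ vanishes on $Y_k$ and lies in the span of the $e_{\alpha_j}$. This contradicts general position, since $\dim\P(V)\geq a\geq 8$.

This proves (i). By Step 2, $G$ is then $6$-transitive on $A$, which gives (iii).
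\end{proof}

\subsection{The roots of a generic signal}
From now on $W$ is a tame prior. Put $F_W=\C(W_\C)$, let $\K$ be its algebraic closure, and let $\cG=\Gal(\K/F_W)$. Let $(\gf,\gen)\in W_\C(\K)$ be the generic point. Exchanging $W$ with its conjugate exchanges $\gf$ and $\gen$, so every statement about one has a counterpart for the other.

Let $Y_0$ be the closure of the image of $W_\C$ in $\P(V)$, and let $F$ be the algebraic closure of $\C(Y_0)$ in $F_W$. Put
\[
a=\dim Y_0,\qquad \delta=[F:\C(Y_0)]\deg Y_0 .
\]

\begin{Lemma}\label{lem.degree}
If $W$ satisfies {\rm(T2)} or {\rm(T3)}, then $a\geq 9$, $\deg W\leq 2a$ and $\delta<a$.
\end{Lemma}

\begin{proof}
Put $w=\dim W$. The variety $W_\C$ lies in the product of the cones over $Y_0$ and its conjugate, so $w\leq 2a+2$. This gives the first two inequalities.

The general fibre of $W_\C\dashrightarrow Y_0$ has $[F:\C(Y_0)]$ irreducible components, all of the same degree $e$. Apply B\'ezout's inequality to the preimage of a general linear space of codimension $a$ in $\P(V)$. This gives
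\[
e\delta\leq\deg W.
\]
Under (T3) we get $\delta\leq (w-3)/2<a$. If $W$ is totally real, then $W_\C$ projects injectively to $V$. So $w\leq a+1$, and $\delta\leq w-2<a$.

It remains to treat phase-invariant $W$. If $w=2a+2$, then $W_\C$ is the product of the two cones, and $\delta^2=\deg W\leq 2a$ gives $\delta<a$. Otherwise $\deg W\leq 2a-1$, and it suffices to show that $2\delta\leq\deg W$. This is clear if $e\geq 2$.

If $e=1$, the closures of the components of the general fibre are affine subspaces. They are stable under the connected group of maps $(f,g)\mapsto(sf,s^{-1}g)$, $s\in\C^\times$. An affine subspace containing such an orbit contains every $(sf,tg)$. Hence $W_\C$ is the cone over a subvariety of $\P(V)\times\P(\oV)$ of dimension $w-2=a+b$, with $b<a$. On this subvariety $H_1^aH_2^b=\delta$, and conjugation gives $H_1^bH_2^a=\delta$. These are distinct terms in the formula for the degree of the cone, so $2\delta\leq\deg W$.
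\end{proof}

\begin{Proposition}\label{prop.roots}
Suppose that $V$ is realized as a birational series on a curve, and let $A$ be the divisor of $\gf$. Then $A$ is reduced, and any two of its points are independent. The group $\cG$ is $2$-transitive on $A$ and transitive on the subsets of any given size.

Under {\rm(T2)} or {\rm(T3)}, the image of $\cG$ contains $\Alt(A)$, and $\C(\alpha)$ is algebraically closed in $F_W(\alpha)$ for each $\alpha\in A$.
\end{Proposition}

\begin{proof}
If $W$ is affine, then $Y_0=\P(V)$ and $F_W$ is purely transcendental over $\C(Y_0)$. So $A$ is reduced, it has rank at least two, and $\cG$ induces $\Sym(A)$. This gives the claims.

Otherwise, Lemma \ref{lem.degree} lets us apply Theorem \ref{thm.uniform} to the normalization of $Y_0$ in $F$. Its conclusions pass from $F$ to the regular extension $F_W$.
\end{proof}

\subsection{The roots of a signal and of its conjugate}
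Suppose that $K_1$ has transcendence degree one and that $\dim V\geq 3$. Let $\Gamma_1,\Gamma_2$ be the curves with function fields $K_1,K_2$. Then $V$ and $\oV$ define birational series on them, of the same degree $d$. Let $A$ and $B$ be the divisors of $\gf$ and $\gen$.

\begin{Proposition}\label{prop.joint}
One of the following holds.
\begin{enumerate}
\item[(U)] For every $k$, the group $\cG$ is transitive on the pairs $(S,T)$ of $k$-element subsets $S\subset A$, $T\subset B$.
\item[(L)] There is an isomorphism $\tau\colon\Gamma_1\to\Gamma_2$ over $\C$ with $B=\tau A$.
\end{enumerate}
\end{Proposition}

We call the roots \emph{unlinked} in the first case and \emph{linked} in the second.

\begin{proof}
First let $W$ be affine, and let $U\subset V\oplus\oV$ be the span of $W_\C$. We may compute Galois groups over $\C(\P(U))$. The surjections from $U$ to $V$ and $\oV$ map $\Gamma_1$ and $\Gamma_2$ birationally onto curves in $\P(U^*)$, and $A,B$ are cut out by one generic hyperplane.

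If the two image curves coincide, we obtain (L). If not, their dual hypersurfaces differ. By \S\ref{sec.sections}(c), the local monodromy at a general point of the first is a transposition of $A$ that fixes $B$ pointwise. Its conjugates generate $\Sym(A)\times 1$. So the Galois group is $\Sym(A)\times\Sym(B)$, and (U) holds.

Now assume (T2) or (T3), so that $d\geq a\geq 9$. If the Galois group contains $\Alt(A)\times\Alt(B)$, then (U) holds. Otherwise there is a $\cG$-equivariant bijection $\tau\colon A\to B$. We claim that $\alpha$ and $\tau\alpha$ are dependent for each $\alpha\in A$.

Suppose that they are independent. Both $A$ and $B$ have rank $a$. So we can extend $\{\alpha,\tau\alpha\}$ to an independent set with four points of $B$ and $i=a-4\geq 5$ points of $A$. Say it contains $s$ pairs of the form $(\gamma,\tau\gamma)$, where $1\leq s\leq 4$. Order its points in $A$ and its points in $B$, and record which positions are matched by $\tau$. This pattern is $\cG$-invariant, and the different orderings produce
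\[
\binom{4}{s}\,i(i-1)\cdots(i-s+1)\geq 4i
\]
patterns. There are therefore at least $4i$ orbits of independent tuples in $A^i\times B^4$.

These orbits give distinct irreducible components of the incidence scheme in $W_\C\times\Gamma_1^i\times\Gamma_2^4$, each dominating $\Gamma_1^i\times\Gamma_2^4$. The general fibre over $\Gamma_1^i\times\Gamma_2^4$ is a linear section of $W_\C$. By B\'ezout's inequality and Lemma \ref{lem.degree},
\[
4(a-4)\leq\deg W\leq 2a .
\]
This contradicts $a\geq 9$ and proves the claim.

By equivariance $\tau\alpha$ is defined over $F_W(\alpha)$, and we have shown that it is algebraic over $\C(\alpha)$. Proposition \ref{prop.roots} gives $\C(\tau\alpha)\subset\C(\alpha)$, and symmetry gives equality. So an isomorphism $\Gamma_1\to\Gamma_2$ over $\C$ takes $\alpha$ to $\tau\alpha$. It commutes with $\cG$, so it takes $A$ to $B$.
\end{proof}

\section{The incidence variety of a tame prior}

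Choose a smooth projective model $Z$ of $K$ on which the maps defined by $V$ and $\oV$ are morphisms. A nonzero $f\in V$ then has a divisor $D_1(f)$ in a base point free system on $Z$, and $D_1(f)-D_1(f')=\operatorname{div}(f/f')$. Define $D_2(g)$ for $g\in\oV$ in the same way.

When $Z$ is a curve we denote it by $C$. Conjugation of functions then induces an antiholomorphic involution $\rho$ of $C$, with $D_2(\overline f)=\rho D_1(f)$. A \emph{flip of $f$ along} $S\subset D_1(f)$ is an element $f'\in V$ with
\[
|f'|=|f|,\qquad D_1(f')=D_1(f)-S+\rho S .
\]
If it exists, it is unique up to phase.

\begin{Theorem}[All or nothing]\label{thm.main}
Let $W$ be a tame prior, and let $R\colon V\to\R^s$ be a phase-invariant polynomial map, possibly zero. Call $f'\in W^\sharp$ a \emph{solution} for $f$ if $|f'|=|f|$ and $R(f')=R(f)$.

Either all solutions for a generic $f\in W$ are trivial ambiguities, or the following holds. The field $K=K_1$ is the function field of a curve $C$. For generic $f\in W$, the divisor $D_1(f)$ consists of $d\geq 2$ distinct points and is disjoint from $\rho D_1(f)$. Moreover, we are in one of three cases.
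\begin{enumerate}
\item[(A)] $C=\P^1$ and $\dim V=d+1$. For generic $f$, the flips along all subsets of $D_1(f)$ exist, and they are exactly the solutions.
\item[(B)] $C=\P^1$ and $\dim V=d+1$. There is an antiholomorphic involution $\kappa\neq\rho$ that commutes with $\rho$ and preserves $D_1(f)$ for all nonzero $f\in W$. For generic $f$, the flips along all $\kappa$-stable subsets exist, and they are exactly the solutions.
\item[(D)] $C$ has genus at most one, $\dim V\in\{d,d+1\}$, and there is a $\kappa$ as in {\rm(B)}. For generic $f$, the flips along all $\kappa$-stable subsets of even size exist, and they are exactly the solutions.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Modulo phase, a generic signal thus has either at most two solutions or at least $2^{\lfloor d/2\rfloor}$, where $d\geq\dim V-1$. If $K$ has transcendence degree at least two, or is the function field of a curve of genus at least two, then a tame $W$ always admits generic phase retrieval. This includes the classical theorem on multidimensional signals \cite{BS,HM}.

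The names of the cases come from the complex solutions. These are indexed by the weights of the middle exterior power for $A_{2d-1}$, the spin representation of $B_d$, and a half-spin representation of $D_d$.
\end{Remark}

\subsection{The generic fibre}
Let $\mu\colon V\otimes\oV\to\cO$ be multiplication. Since $\cO$ is a domain, the kernel of $\mu$ meets the cone of tensors of rank at most one only at the origin. So $\mu$ is finite on this cone, and in particular on $X$.

Regard $R$ as a polynomial map on $X$, and put $z=\gf\otimes\gen$. The geometric generic fibre of the complexified incidence variety is
\[
\Sigma=\{z'=f'\otimes g'\in X(\K):\ \mu(z')=\mu(z),\ R(z')=R(z)\}.
\]
Every $z'\in\Sigma$ satisfies
\begin{equation}\label{eq.div}
D_1(f')+D_2(g')=D_1(\gf)+D_2(\gen),
\end{equation}
and is determined by $D_1(f')$. Call $z'$ \emph{trivial} if $D_1(f')$ equals $D_1(\gf)$ or $D_2(\gen)$. There are at most two trivial points.

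\begin{Lemma}\label{lem.homog}
For each $z'\in\Sigma$, some automorphism of $\K$ over $\C$ preserves $\Sigma$ and takes $z$ to $z'$.
\end{Lemma}

\begin{proof}
Both $\C(z)$ and $\C(z')$ are finite over $\C(\mu(z))$. So $z'$, like $z$, is a generic point of $X$. The resulting isomorphism $\C(z)\to\C(z')$ extends to $\K$. It fixes $\mu(z)$ and $R(z)$, so it preserves $\Sigma$.
\end{proof}

\begin{Lemma}\label{lem.curve}
If $\Sigma$ has a non-trivial point, then $Z$ is a curve and $\dim V\geq 3$.
\end{Lemma}

\begin{proof}
If $K_1=\C$, then $\dim V=1$ and $\Sigma=\{z\}$.

Suppose that $K_1$ has transcendence degree at least two. Let $\Gamma\subset Z$ be a complete intersection curve of general members of $|2M|$ through a general point $p$, where $M$ is sufficiently ample. Then $V$ restricts injectively to $\Gamma$. The fibre through $p$ of the map defined by $V$ has codimension at least two, so it meets $\Gamma$ only in the reduced point $p$. Thus $V$ is a birational series on $\Gamma$.

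By Proposition \ref{prop.roots}, $D_1(\gf)\cap\Gamma$ is reduced, and $\cG$ is $2$-transitive on it. The irreducible components of $D_1(\gf)$ cut out a $\cG$-invariant partition of this set, and each part has at least two points. So there is only one part, and $D_1(\gf)$ is a prime divisor. The same is true of $D_2(\gen)$. Both terms on the left of \eqref{eq.div} are nonzero, so every point of $\Sigma$ is trivial.

If $K_1$ has transcendence degree one and $K$ has transcendence degree two, we may take $Z=\Gamma_1\times\Gamma_2$. The two kinds of divisors are pulled back from different factors, so \eqref{eq.div} gives $\Sigma=\{z\}$.

Finally, let $Z$ be a curve and $\dim V=2$. Then $D_1(f')$ and $D_1(\gf)$ lie in a base point free pencil, so they are equal or disjoint. If they are disjoint, \eqref{eq.div} gives $D_1(f')\leq D_2(\gen)$, and these divisors have the same degree. Again $z'$ is trivial.
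\end{proof}

\begin{Proposition}\label{prop.fibre}
Suppose that $\Sigma$ has a non-trivial point. Then $K=K_1=K_2=\C(C)$, and $A=D_1(\gf)$ and $B=D_2(\gen)$ are disjoint reduced divisors of degree $d\geq 2$. The divisors $D_1(f')$ of the points of $\Sigma$ are described by one of the following.
\begin{enumerate}
\item[(A)] The roots are unlinked, and all $d$-element subsets of $A\cup B$ occur.
\item[(B)] $B=\sigma A$ for a holomorphic involution $\sigma\neq 1$ of $C$, and the divisors are $A-S+\sigma S$ for all $S\subset A$.
\item[(D)] $B=\sigma A$ as in {\rm(B)}, and the divisors are $A-S+\sigma S$ for all $S\subset A$ of even size.
\end{enumerate}
In cases {\rm(A)} and {\rm(B)}, $C=\P^1$ and $\dim V=d+1$. In case {\rm(D)}, the elements $f'$ span a space of dimension at least $d$, and either $C=\P^1$, or $C$ has genus one and $\sigma$ is a translation.
\end{Proposition}

\begin{proof}
By Lemma \ref{lem.curve}, Propositions \ref{prop.roots} and \ref{prop.joint} apply. For the moment let $A,B$ denote the divisors on $\Gamma_1,\Gamma_2$. The maps $p_j\colon C\to\Gamma_j$ have equal degree, and $(p_1,p_2)$ is birational onto its image. The divisors $p_1^*A$ and $p_2^*B$ are reduced, since $A$ and $B$ are reduced and have no constant points.

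Fix a non-trivial $z'\in\Sigma$, with divisors $A'$ on $\Gamma_1$ and $B'$ on $\Gamma_2$. In the linked case the relation $B=\tau A$ holds at the generic point of $X$, so $B'=\tau A'$ as well.

\smallskip\noindent
\emph{Step 1: $p_1^*A$ and $p_2^*B$ are disjoint.}
A common point $c$ gives dependent points $\alpha=p_1(c)\in A$ and $\beta=p_2(c)\in B$. In the unlinked case every point of $A$ would then be dependent on $\beta$. This is impossible, because two points of $A$ are independent.

In the linked case $\alpha$ and $\tau^{-1}\beta$ are dependent points of $A$, so they are equal. As $c$ is non-constant, $p_2=\tau p_1$. Then \eqref{eq.div} reads $2p_1^*A'=2p_1^*A$, and $z'$ is trivial, a contradiction.

\smallskip\noindent
\emph{Step 2: $p_1$ and $p_2$ are isomorphisms.}
Put $S=A\setminus A'$ and $T=B\setminus B'$. By Step 1, the two sides of \eqref{eq.div} are partitions of the same set. Hence
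\begin{equation}\label{eq.swap}
p_1^{-1}(S)=p_2^{-1}(B'\setminus B),\qquad p_2^{-1}(T)=p_1^{-1}(A'\setminus A).
\end{equation}
So $|S|=|T|=k$, and $0<k<d$ because $z'$ is non-trivial.

The group $\cG$ preserves $\Sigma$ and is transitive on the $k$-subsets of $A$. So the preimage under $p_1$ of every $k$-subset of $A$ is a union of fibres of $p_2$. Taking intersections, the same holds for $p_1^{-1}(\alpha)$, for each $\alpha\in A$. But $(p_1,p_2)$ is injective on non-constant points, so these fibres of $p_2$ are single points. Thus $\deg p_1=\deg p_2=1$, and we identify $\Gamma_1$ and $\Gamma_2$ with $C$. Now $A'=A-S+T$ and $B'=B-T+S$.

\smallskip\noindent
\emph{Step 3: unlinked roots.}
By (U), every set obtained from $A$ by exchanging $k$ points with its complement in $A\cup B$ occurs in $\Sigma$. By Lemma \ref{lem.homog} the same is true starting from any point of $\Sigma$.

Given $\alpha\in A$ and $\beta\in B$, choose $k$-subsets $S\ni\alpha$ and $T\not\ni\beta$. Then $A-S+T$ differs in exactly $k$ points both from $A$ and from $A-\alpha+\beta$. So $\Sigma$ is closed under single exchanges, and we obtain (A).

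\smallskip\noindent
\emph{Step 4: linked roots.}
Now $\tau$ is an automorphism $\sigma$ of $C$, and $\sigma\neq 1$ by Step 1. We have $T=\sigma S$ and
\[
S=B'\setminus B=\sigma(A'\setminus A)=\sigma^2S .
\]
For $\alpha\in S$, the points $\alpha$ and $\sigma^2\alpha$ of $A$ are dependent, hence equal. So $\sigma^2=1$.

By \eqref{eq.div}, every point of $\Sigma$ selects one point from each $\sigma$-orbit in $A\cup\sigma A$. So $\Sigma$ is a subset of the cube $\mathbb F_2^d$, with $z$ at the origin. It contains every vector of weight $k$. By Lemma \ref{lem.homog} it is stable under adding any such vector. As $0<k<d$, every vector of weight two is a sum of two vectors of weight $k$. So $\Sigma$ is the whole cube or its even half. These are cases (B) and (D).

\smallskip\noindent
\emph{Step 5: the curve and the series.}
Write $A=\{\alpha_1,\dots,\alpha_d\}$. In cases (A) and (B), for each $j$ some point of $\Sigma$ gives an element $f_j\in V\otimes\K$ that vanishes at every point of $A$ except $\alpha_j$. Then $\gf,f_1,\dots,f_d$ are linearly independent. A line bundle of degree $d\geq 1$ has at most $d+1$ independent sections, with equality only on $\P^1$. So $C=\P^1$ and $\dim V=d+1$.

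In case (D), the sets $S=\{\alpha_j,\alpha_d\}$, $j<d$, give in the same way $d-1$ elements which, together with $\gf$, are linearly independent. We also have the linear equivalence $\alpha_1+\alpha_2\sim\sigma\alpha_1+\sigma\alpha_2$. Since $\alpha_1,\alpha_2$ are independent, it holds for every pair of points of $C$. So the class of $\sigma p-p$ does not depend on $p$, and $\sigma$ acts trivially on the Jacobian. Hence $C$ and $C/\sigma$ have the same genus. By the Riemann--Hurwitz formula this genus is at most one. In genus one, the constancy of the class of $\sigma p-p$ says that $\sigma$ is a translation.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
The descriptions of $\Sigma$ above are constructible conditions on a point of $W_\C$. They therefore hold on a dense Zariski open set. In particular they hold for the fibre $\Sigma_f\subset X(\C)$ attached to a generic $f\in W$. Each solution $f'$ gives the point $f'\otimes\overline{f'}$ of $\Sigma_f$.

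Suppose that all points of $\Sigma$ are trivial. If $\Sigma=\{z\}$, every solution is a multiple of $f$. Otherwise, for generic $f$ there is an $f'\in V$ with $D_1(f')=D_2(\overline f)$. For two such pairs, $f'/f_0'$ and $\overline f/\overline{f_0}$ have the same divisor. So $u=f'/\overline f$ is independent of $f$ up to a constant. The generic elements of $W$ span $V$, so $u\oV=V$. Every solution is then a multiple of $f$ or of $u\overline f$, and so is a trivial ambiguity.

Now suppose that $\Sigma$ has a non-trivial point, and apply Proposition \ref{prop.fibre}. Put $A=D_1(f)$, so that $B=\rho A$. A point of $\Sigma_f$ with divisors $A',B'$ comes from a solution exactly when $B'=\rho A'$. Indeed, such a point has the form $c\,h\otimes\overline h$ with $c|h|^2=|f|^2$, which forces $c>0$. In case (A), the condition $B'=\rho A'$ says that $A'=A-S+\rho S$ for some $S\subset A$.

In cases (B) and (D) we have $\rho D_1(f)=\sigma D_1(f)$ for all nonzero $f\in W$. So $\kappa=\sigma\rho$ preserves these divisors. The holomorphic automorphism $\kappa^2$ then preserves $D_1(\gf)$, by Zariski density. Distinct points of $D_1(\gf)$ are independent, so $\kappa^2=1$. Hence $\rho$, $\sigma$ and $\kappa$ commute.

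For $A'=A-S+\sigma S$ and $B'=\sigma A'$, the condition $B'=\rho A'$ becomes $\kappa A'=A'$. This is equivalent to $\kappa S=S$. For such $S$ we have $\sigma S=\rho S$, so the solution is the flip along $S$. \qed

\section{Fourier phase retrieval under a real algebraic constraint}

We return to signals in $\C^{N+1}$. Roots are taken in $\P^1$, so $x[N]=0$ means a root at infinity.

\begin{Theorem}[Constraints of small degree]\label{thm.fourier}
Let $W\subset\C^{N+1}$ be an irreducible real algebraic set whose signals have no common Fourier root. Assume that $\dim W\geq 19$ and $\deg W\leq\dim W-2$.
\begin{enumerate}
\item[(i)] Suppose that $W$ is phase invariant and $\dim W\geq N+3$. Then either $W$ admits generic phase retrieval, or $W$ contains every signal of $\C^{N+1}$ that has the same Fourier intensity as one of its elements.
\item[(ii)] Suppose that $W\subset\R^{N+1}$ and $\dim W>N/2+1$. Then either $W$ admits generic phase retrieval, or $W\cup -W$ contains all real flips of a generic $x\in W$, or it contains exactly those that move an even number of roots.
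\end{enumerate}
\end{Theorem}

\begin{proof}
Take $R=0$, and suppose that generic phase retrieval fails, so that Proposition \ref{prop.fibre} applies. The inclusion $K\subset\C(\omega)$ gives a map $\theta\colon\P^1\to C$. As there is no common root, $N=d\deg\theta$.

In case (i), $2\dim V\geq\dim W$. In case (ii), $\dim V\geq\dim W$. Either way $d\geq\dim V-1>N/2$. So $\theta$ is an isomorphism and $d=N$.

(i) Linked roots would give $\dim X\leq\dim V\leq N+1$, whereas $\dim X=\dim W-1\geq N+2$. So we are in case (A), and $V=\C^{N+1}$. Let $\mathcal C\subset V\otimes\oV$ be the irreducible cone of tensors of rank at most one. The map $\mu\colon\mathcal C\to\C^{2N+1}$ is finite and surjective, with normal target. By the going-down theorem, every irreducible component of $\mu^{-1}(\mu(X))$ dominates $\mu(X)$. By (A), the whole fibre over the generic point of $\mu(X)$ lies in $X$. Hence $X=\mu^{-1}(\mu(X))$. Since $W=W^\sharp$, this is the second alternative.

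(ii) For real signals, $B$ is the image of $A$ under $\omega\mapsto1/\omega$. So a point of $A$ and a point of $B$ are dependent, and the roots are linked, as in Step 1 of Proposition \ref{prop.fibre}. Since distinct points of $B$ are independent, $\sigma(\omega)=1/\omega$. Thus $\kappa$ is complex conjugation, and the claim is cases (B) and (D) of Theorem \ref{thm.main}.
\end{proof}

\begin{Example}[The degree bound is sharp]\label{ex.sharp}
Let $W\subset\C^{N+1}$ be the zero set of the resultant of $\hat x(\omega)$ and $\omega^N\overline{\hat x(4/\overline\omega)}$. In the coordinates $(x,\overline x)$ this is the generic resultant after a linear substitution. It is therefore irreducible of degree $2N$, and it is phase invariant.

Apart from a set of smaller dimension, $W$ consists of the signals with a root on the circle $|\omega|=2$. So $\dim W=2N+1$ and $\deg W=\dim W-1$. A flip of a generic signal stays in $W$ exactly when it leaves that root in place. Thus $2^{N-1}$ of the $2^N$ flips survive, and the conclusion of (i) fails.

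For real signals write $\hat x(\omega)=E(\omega^2)+\omega O(\omega^2)$, and let $W\subset\R^{N+1}$ be the zero set of the resultant of $E$ and $O$. It is irreducible, of dimension $N$ and degree $N-1$. A generic signal in $W$ has exactly one pair of roots $\pm\alpha$. A real flip stays in $W$ exactly when it moves both of these roots or neither. On the open part of $W$ where all roots are real, this contradicts each alternative in (ii).
\end{Example}

We do not know whether the factor $2$ in (T3) is necessary, and we have not tried to optimize the bound $19$.

\subsection{Imposing uniqueness with one more measurement}
No degree bound is needed when the additional information is a measured value for a generic signal, rather than a fixed constraint. The next result applies, for example, to $R=|x[\ell]|^2$, which is treated in \cite[Theorem 3.4]{BP18}.

\begin{Corollary}
Let $N\geq 1$, and let $R$ be any phase-invariant real polynomial on $\C^{N+1}$. Either $R$ is a polynomial in the coefficients of $|\hat x|^2$, or a generic $x$ is determined up to trivial ambiguities by $|\hat x|^2$ and $R(x)$.
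\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm.main} to $W=\C^{N+1}$. The roots cannot be linked, since $\dim X=2N+1>\dim V$. So if uniqueness fails we are in case (A), and $R$ is constant on the generic fibre of the finite map $\mu\colon\mathcal C\to\C^{2N+1}$. Then $R$ is a rational function on $\C^{2N+1}$ that is integral over the polynomial ring. Hence it is a polynomial.
\end{proof}

\section{The classification of linear priors}

Let $W$ be a real linear space. The number of unknowns modulo phase and the number of linearly independent equations are
\[
n(W)=\begin{cases}\dim W-1&\text{if }W=iW,\\ \dim W&\text{otherwise,}\end{cases}
\qquad
m(W)=\dim_\R\operatorname{span}\{|f|^2:f\in W\}.
\]
Let $M$ be a space of rational functions on a curve with a real structure $\rho$. We say that $W$ is \emph{modelled on} $M$ if it is obtained from $M$ by a change of variable and multiplication by a fixed function. Precisely, $W=h\cdot j(M)$, where $h$ lies in the fraction field of $\cO$, and $j$ is an embedding over $\C$ of the function field of the curve into that field which respects conjugation. For subspaces of $\C^{d+1}$ the curve is $\P^1$, with $\rho(\omega)=1/\overline\omega$.

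\begin{Theorem}[Counting equations suffices]\label{thm.linear}
Let $W$ be a real linear prior with $\dim V\geq 3$. Then $m(W)\geq n(W)$. If $m(W)>n(W)$, then $W$ admits generic phase retrieval. The converse holds if $\dim V\geq 4$.

Moreover, $m(W)=n(W)$ if and only if $W$ is modelled on one of the following.
\begin{enumerate}
\item A real subspace of $\C^{d+1}$ that spans it over $\C$ and either has real codimension at most one, or has real codimension two and a non-trivial linear relation among the coefficients of its intensities.
\item The space $\R^{d+1}$ or, for even $d$, the space $\{x: x[d-j]=(-1)^j\overline{x[j]}\text{ for all }j\}$.
\item A hyperplane $\hat x(1)=c\,\hat x(-1)$, $c\in\R^\times$, in the first space of {\rm(2)}, or a hyperplane $x[0]=c\,x[d]$, $|c|=1$, in the second.
\item The space $\{\phi\in L(\Delta):\phi\circ\kappa=\overline\phi\}$ on a curve of genus one. Here $\kappa=\sigma\rho$ for a translation $\sigma$ of order two commuting with $\rho$, the bar is pointwise conjugation, and $L(\Delta)$ is the Riemann--Roch space of a $\kappa$-invariant divisor $\Delta$.
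\end{enumerate}
\end{Theorem}

\begin{Example}
Case (4) cannot occur for $W\subset\C^{N+1}$, by L\"uroth's theorem. It does occur for elementary functions on the line. Fix $0<k<1$, and let $W$ consist of the functions
\[
f(t)=a+b\sqrt{1-k^2\sin^2t}+i\,(c\sin t+e\cos t),\qquad a,b,c,e\in\R.
\]
The curve $C$ is a smooth intersection of two quadrics in $\P^3$. The intensities lie in the span of $1$, $\sin^2t$, $\sin t\cos t$ and $\sqrt{1-k^2\sin^2t}$. So $m(W)=n(W)=\dim V=4$, and a generic $f\in W$ shares its modulus with an element of $W$ other than $\pm f$ and $\pm\overline f$.
\end{Example}

For the proof we need a lemma on the space $P_d$ of polynomials of degree at most $d$.

\begin{Lemma}\label{lem.hankel}
Let $\gamma_1,\dots,\gamma_{2d}$ be distinct scalars, and put $f_I=\prod_{i\in I}(\omega-\gamma_i)$. If a bilinear form on $P_d$ vanishes on $(f_I,f_{I^c})$ whenever $|I|=d$, then it factors through multiplication $P_d\otimes P_d\to P_{2d}$. In particular it is symmetric.
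\end{Lemma}

\begin{proof}
Write tensors as polynomials in $s$ and $t$. The kernel of multiplication is $(s-t)P_{d-1}\otimes P_{d-1}$. Let $J,L$ be disjoint sets of size $d-1$, and let $i,j$ be the two remaining indices. Then
\[
f_{J\cup i}(s)f_{L\cup j}(t)-f_{J\cup j}(s)f_{L\cup i}(t)=(\gamma_i-\gamma_j)(s-t)f_J(s)f_L(t).
\]
For fixed $J$ the polynomials $f_L$ span $P_{d-1}$, by Lagrange interpolation. The $f_J$ span $P_{d-1}$ as well. So the form vanishes on the whole kernel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.linear}]
Take $R=0$, and write $m=m(W)$, $n=n(W)$ and $r=\dim V-1\geq 2$. We have $\dim X=n$, and the span of $\mu(X)$ has dimension $m$. Since $\mu$ is finite on $X$, we get $m\geq n$. We show that three conditions are equivalent: that $m=n$, that $\Sigma$ has a non-trivial point, and that $W$ is modelled on a space in the list.

\smallskip
Suppose that $m=n$. Then $\mu$ induces a finite linear projection of $\P X\subset\P^r\times\P^r$, in its Segre embedding, onto $\P^{n-1}$. So $|\Sigma|=(H_1+H_2)^{n-1}$, computed on $\P X$. The variety $\P X$ surjects onto $\P^r$. If $n-1>r$, then $H_1^rH_2^{n-1-r}\geq1$, and so $|\Sigma|\geq\binom{n-1}{r}\geq 3$. If $n-1=r$, then $W$ is totally real and $\P X$ is a Veronese variety, so $|\Sigma|=2^r\geq 4$. In both cases $\Sigma$ has a non-trivial point.

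\smallskip
Suppose that $\Sigma$ has a non-trivial point, and apply Proposition \ref{prop.fibre}. If $C=\P^1$, then $\rho$ has fixed points. Otherwise some element $\phi\in K$ would satisfy $|\phi|^2=-1$ on $\Omega$. So we can choose a coordinate with $\rho(\omega)=1/\overline\omega$. After dividing by a fixed function, we regard $V$ as a subspace of $P_d=\C^{d+1}$.

In case (A) we have $V=P_d$, and we identify $\oV$ with $P_d$ through multiplication by $\omega^d$. Write $W=\{f:\lambda_1(f),\dots,\lambda_c(f)\in\R\}$ with $\C$-independent $\lambda_j$. Define linear forms $\nu_j$ by $\nu_j(\omega^d\overline f)=\overline{\lambda_j(f)}$. For $j\neq l$, the rank two form
\[
b_{jl}=\lambda_j\otimes\nu_l-\lambda_l\otimes\nu_j
\]
vanishes on $X$. By Lemma \ref{lem.hankel} it factors through multiplication. For $c=2$ this is the linear relation required in (1).

Symmetry of $b_{jl}$ also gives $\langle\lambda_j,\lambda_l\rangle=\langle\nu_j,\nu_l\rangle$. If $c\geq 3$, intersecting these planes gives $\nu_j=s_j\lambda_j$ with $s_j\neq0$. Symmetry then gives $s_j=-s_l$ for all $j\neq l$, which is impossible for three indices. So $c\leq 2$, and we are in (1).

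In cases (B) and (D), fix a nonzero $h\in W$ and put $\Delta=D_1(h)$. Each nonzero $\phi\in W/h$ has a $\kappa$-invariant divisor, so $\overline{\phi\circ\kappa}=c_\phi\phi$ for a constant $c_\phi$. Additivity shows that $c_\phi=c_\psi$ for $\C$-independent $\phi,\psi$. Hence every $c_\phi$ equals $c_1=1$. Since $W$ spans $V$, the space $W/h$ consists of all elements of $V/h$ fixed by $\phi\mapsto\overline{\phi\circ\kappa}$.

In genus one we have $\dim V=d$, so $V/h=L(\Delta)$, and we are in (4).

In genus zero, $\sigma$ is an involution preserving the unit circle. We can choose the coordinate so that $\sigma(\omega)=1/\omega$ or $\sigma(\omega)=-\omega$. Then $\kappa(\omega)=\overline\omega$ or $\kappa(\omega)=-1/\overline\omega$. In the second case $\kappa$ has no fixed points, so $d$ is even. An antilinear involution of $P_d$ that lifts $\kappa$ is unique up to a phase. So if $V=P_d$ we obtain (2).

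Otherwise $\dim V=d$, we are in case (D), and the elements $f'$ coming from $\Sigma$ span $V\otimes\K$. Replacing one root $\alpha$ by $\sigma\alpha$ changes the sign of $\hat x(1)/\hat x(-1)$ in the first case, and of $x[0]/x[d]$ in the second. So this ratio has the same nonzero value on all the $f'$, and $V$ is the corresponding hyperplane. Its invariance under $\kappa$ gives the condition on $c$ in (3).

\smallskip
Suppose that $W$ is modelled on a space in the list. The numbers $m$ and $n$ are those of the model. In (1), either $n=2d+1\geq m$, or the codimension is two and $n=2d\geq m$. In (2) we have $n=d+1$. The intensities are $\sigma$-invariant Laurent polynomials with exponents in $[-d,d]$, so $m\leq d+1$. In (3) we have $n=d$. The hyperplane imposes one more relation on the intensities, between their values at $\pm1$ or between their extreme coefficients, so $m\leq d$. In (4) we have $n=\deg\Delta$. The intensity is the norm $\phi\cdot(\phi\circ\sigma)$, which lies in a Riemann--Roch space of degree $\deg\Delta$ on the genus one curve $C/\sigma$. So $m\leq n$ in every case. This completes the equivalence.

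\smallskip
If $m>n$, then all points of $\Sigma$ are trivial, so $W$ admits generic phase retrieval. If $m=n$ and $\dim V\geq 4$, we are in one of the cases of Theorem \ref{thm.main} with $d\geq 3$. For generic $f$, choose a two-element subset $S\subset D_1(f)$. In cases (B) and (D) choose it $\kappa$-stable, which is possible because $\kappa$ is an involution. The flip along $S$ is a non-trivial ambiguity, and it lies in $W^\sharp=S^1W$. So generic phase retrieval fails.
\end{proof}

\end{document}
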